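# Decision Deadlines: Sharp Limits of Fixed-Time Stable Learning for Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

FxTS-Net trains a Neural ODE with a fixed-time stability loss (FxTS-Loss), and its convergence guarantee assumes that this loss vanishes. We ask how small the loss can be when each class has a fixed target state and the dynamics range over all time-dependent $L$-Lipschitz fields. Every set $S$ of classes has an explicit *decision deadline* $\tau_S$. For all targets and data distributions, we bound the loss from below by the mass of data on which the classes in $S$ meet at scale about $e^{-\tau_SL}$. For large $L$, an explicit flow matches this bound on every distribution, up to a constant factor and an arbitrarily small shift of the deadlines. It needs two hidden dimensions per class and a condition that one-hot targets satisfy. For linearly independent equiangular targets, that condition is also necessary. For two classes with linearly independent targets of equal norm, we find the exact Lipschitz threshold for zero loss and, for a smooth class boundary, the least loss with its leading constant. With one-hot targets, exponent parameter $\mu\ge2$ and a settling bound inside the horizon, all deadlines fall in the first 11% of the horizon. As the gap between classes shrinks, zero loss then requires more than nine times the Lipschitz constant of end-to-end fitting.

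*Keywords:* Neural ODEs, Fixed-time stability, Lyapunov loss, Lower bounds

## 1. Introduction

Neural ODEs compute a prediction by integrating a learned vector field [1]. End-to-end training constrains only the final state, so the path to that state can be erratic. LyaNet [2] addresses this by penalizing violations of an exponential Lyapunov inequality along the path. FxTS-Net, introduced by Luo, Zou, Li and Huang [3], uses a fixed-time inequality instead. If its loss is zero, almost every sample reaches its target by a prescribed time [3, Theorem 3.1].

However, neither work determines when zero loss is possible, or how much loss remains when it is not. The Lipschitz constant of the field is the natural resource in this question. Both works assume that it is finite, and their robustness estimates weaken as it grows. Existing limits on the expressivity of Neural ODEs concern equilibria or the terminal map [4, 5, 6]. To our knowledge, no sharp bound is known for a Lyapunov loss along trajectories.

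To see the obstruction, consider two nearby inputs with different labels. The Lyapunov inequality confines their states to two shrinking balls around the targets. A Lipschitz field separates the states at most exponentially fast, and it must have separated them by the time the balls become disjoint. This happens early. With the parameters selected in [3] and unit one-hot targets, it happens at $t\approx0.091$ on the horizon $[0,1]$. Three balls lose their common point at $t\approx0.051$.

We show that these deadlines govern the least FxTS-Loss. Our contributions, all for fixed class targets, are as follows:

- We prove a lower bound on the FxTS-Loss for every distribution, every choice of targets and every hidden dimension (Theorem 3.1).
- For $C$ classes and a family of targets that includes one-hot vectors, we construct a flow in dimension $2C$ that attains all the deadlines simultaneously, on every distribution (Theorem 3.2 and Corollary 3.1).
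- We find a second obstruction, caused by exact convergence: the flow needs time to merge trajectories of the same class. For linearly independent equiangular targets, we determine exactly when it defeats the deadline formula (Proposition 3.1).
- For two linearly independent targets of equal norm, we obtain the exact zero-loss threshold and, for smooth boundaries, the leading constant of the least loss (Theorem 3.3).
- We compute the latest deadline available by tuning, and show that clustering the targets brings the deadlines arbitrarily close to the full horizon (Section 4).

## 2. Background and Related Work

### 2.1. Supervised Learning of Neural ODEs

**Neural ODEs.** Let $(x,y)\sim D$, with features $x\in\mathbb R^n$ and labels $y\in[C]=\{1,\dots,C\}$, $C\ge2$. Write $\nu_y=D(\,\cdot\times\{y\})$. As in [3], the hidden state $h_x(t)\in\mathbb R^d$ solves
$$\dot h_x=f(t,x,h_x),\qquad h_x(0)=0,\qquad t\in[0,1].$$

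**Model Assumption.** We make the constant in [3, Assumption 2.1] explicit.

**Assumption 2.1.** The field $f$ belongs to the class $\mathcal F_L$. That is, $f$ is measurable in $t$, $f(\cdot,0,0)$ is integrable, and $f$ is $L$-Lipschitz in $(x,h)$ for the Euclidean norm.

If $f$ is preceded by a trainable $K$-Lipschitz feature extractor, our lower bounds apply with $x$ replaced by $Kx$.

**Supervised Learning.** Each class has a target $a_y\in\mathbb R^d$, which plays the role of the optimal state in [3, Eq. (11)]. The targets are distinct. Put
$$R=\max_y|a_y|,\qquad V_y(h)=\tfrac12|h-a_y|^2.$$
The end-to-end benchmark is $\mathcal E^*(L)=\inf_{f\in\mathcal F_L}\mathbb E\,V_y(h_x(1))$. It is described by a sharp form of Grönwall's inequality.

**Lemma 2.1.**

1. For $f\in\mathcal F_L$ and $x\ne x'$, the function $t\mapsto\operatorname{arsinh}\big(|h_x(t)-h_{x'}(t)|/|x-x'|\big)$ is $L$-Lipschitz. In particular, $|h_x(t)-h_{x'}(t)|\le|x-x'|\sinh Lt$.
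2. If $u$ is $1$-Lipschitz, the field $L\,(u(x)\operatorname{sech}Lt+h\tanh Lt)$ lies in $\mathcal F_L$ and has trajectories $u(x)\sinh Lt$.

Thus the possible terminal maps are exactly the $(\sinh L)$-Lipschitz maps.

### 2.2. Lyapunov Conditions for Fixed-Time Stability

The fixed-time condition [7, 8] used in [3] is $\dot V\le-g(V)$, where
$$g(V)=\alpha_1V^{1+1/\mu}+\alpha_2V^{1-1/\mu},\qquad\alpha_1,\alpha_2>0,\quad\mu>1.$$
We assume throughout that its settling bound fits in the horizon:
$$T_{\max}:=\frac{\mu\pi}{2\sqrt{\alpha_1\alpha_2}}\le1.$$

**Definition 2.1 (FxTS-Loss [3]).** The loss of a sample and the least expected loss are
$$\ell_f(x,y)=\int_0^1\Big(\tfrac{d}{dt}V_y(h_x)+g(V_y(h_x))\Big)_+dt,\qquad\mathcal L^*(L)=\inf_{f\in\mathcal F_L}\mathbb E\,\ell_f(x,y).$$
The zero-loss threshold is $L^\circ=\inf\{L:\mathcal L^*(L)=0\}$.

When $\dot V=-g(V)$, a state at distance $\rho$ from its target arrives after time
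$$\Theta(\rho)=\int_0^{\rho^2/2}\frac{dV}{g(V)}=\frac{\mu}{\sqrt{\alpha_1\alpha_2}}\arctan\Big(\sqrt{\alpha_1/\alpha_2}\,(\rho^2/2)^{1/\mu}\Big).\tag{1}$$
Put $T=\Theta(R)<1$. The *schedule* is $r(t)=\Theta^{-1}(T-t)$ for $t\le T$, and $r(t)=0$ afterwards. The loss pays for any lag behind it.

**Lemma 2.2.** For all $x,y$ and $t\in[0,1]$, one has $\ell_f(x,y)\ge V_y(h_x(t))-\tfrac12r(t)^2$.

### 2.3. Limits of Learning Stable Dynamics

Kang et al. [4] gave an obstruction to making almost every feature point a stable equilibrium. De Marinis et al. [5] bounded the approximation error of Neural ODEs with constrained flow maps and affine layers. Liu, Lü and Zuazua [6] applied Grönwall's inequality to a flow and its inverse to bound the cost of exact interpolation. Luo, Zou and Huang [9] argued that rigid stability conditions limit accuracy, and proposed learned Lyapunov functions. It is classical that an autonomous Lipschitz system cannot reach an equilibrium in finite time [10]. That does not rule out zero loss here, because $f$ depends on time.

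Our description of the data adapts the conflict graphs and hypergraphs used for optimal adversarial risk [11, 12, 13]. Those works use one radius for all sets of classes, whereas here the dynamics assign a radius to each set. Weighted perimeters also arise in adversarial learning [14]. Our construction borrows augmented states [15], well-centred simplices [16] and the Lovász extension [17].

## 3. Limits of Fixed-Time Stable Learning

We proceed in two steps:

1. In Section 3.1, we define the deadlines and derive the lower bound.
2. In Section 3.2, we give a flow that attains them.

Section 3.3 examines the condition needed by this flow, and Section 3.4 sharpens the results for two classes. All proofs are in Appendix A. Sums and extrema over $S$ range over $S\subseteq[C]$ with $|S|\ge2$.

### 3.1. Decision Deadlines

**Definition 3.1 (Decision Deadline).** Let $\rho_S$ be the radius of the smallest ball containing $\{a_y:y\in S\}$. The deadline of $S$ is
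$$\tau_S=\Theta(R)-\Theta(\rho_S).$$

Since $r(\tau_S)=\rho_S$, this is the last time at which one state can be on schedule for every label in $S$.

**Definition 3.2 (Contact Mass).** Write $X^\varepsilon=\{x:\operatorname{dist}(x,X)\le\varepsilon\}$. The contact mass of $S$ at scale $\varepsilon$ is
$$m_S(\varepsilon)=\inf\Big\{\sum_{y\in S}\nu_y(\mathbb R^n\setminus X_y):\ X_y\text{ closed},\ \bigcap_{y\in S}X_y^\varepsilon=\emptyset\Big\}.$$

This is the least mass that must be discarded so that no ball of radius $\varepsilon$ meets all the classes in $S$. It is nondecreasing in $\varepsilon$. For a pair of classes, it is a version of the optimal adversarial risk.

**Theorem 3.1.** For any targets, dimension $d$, distribution $D$ and $L>0$, any $S$ with $|S|\ge2$, and any $t\in(\tau_S,1]$,
$$\mathcal L^*(L)\ge\tfrac18\,\rho_S\,b\;m_S\big(b\,e^{-Lt}\big),\qquad b=\rho_S-r(t)>0.$$

### 3.2. Attaining the Deadlines

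Theorem 3.1 uses only the positions of the states at one time. A matching flow must satisfy the differential inequality throughout the horizon and finish exactly at the targets, all within the same Lipschitz budget.

**Definition 3.3 (Admissible Targets).** The targets are *well-centred* if they are linearly independent, have equal norms, and have the following property: for every nonempty $S$, the orthogonal projection $c_S$ of the origin on the affine hull of $\{a_y:y\in S\}$ lies in their convex hull.

A *timetable* is a family of numbers $\sigma_S\in(0,\tau_S]$, $|S|\ge2$, such that
$$\sigma'+\sigma''\le T.\tag{2}$$
Here $\sigma'$ is the largest value in the family and $\sigma''$ is the second largest distinct value, with $\sigma''=0$ if all values agree. Well-centred targets are *admissible* if the deadlines $(\tau_S)$ form a timetable.

**Theorem 3.2.** Let the targets be well-centred, let $d\ge2C$, and let $(\sigma_S)$ be a timetable. For every $\delta>0$ there are constants $B$ and $L_0$, independent of $n$ and $D$, such that
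$$\mathcal L^*(L)\le B\sum_Sm_S\big(e^{-(\sigma_S-\delta)L}\big)\qquad\text{for all }L\ge L_0.$$

Let $\varepsilon_S^*$ be the infimum of the radii of balls that meet the support of $\nu_y$ for every $y\in S$. Together, the two theorems give our main result.

**Corollary 3.1.** Let the targets be admissible and let $d\ge2C$.

1. For every $\delta>0$ there are $B$ and $L_0$ such that, for all $n$, all $D$ and all $L\ge L_0$,
$$\frac1B\sum_Sm_S\big(e^{-(\tau_S+\delta)L}\big)\le\mathcal L^*(L)\le B\sum_Sm_S\big(e^{-(\tau_S-\delta)L}\big).\tag{3}$$
2. If all $\varepsilon_S^*$ are positive, put $\Lambda=\max_S\tau_S^{-1}\ln(1/\varepsilon_S^*)$. Then $L^\circ=(1+o(1))\Lambda$ as $\Lambda\to\infty$, uniformly in $n$ and $D$.

Since the lower bound holds in every dimension, further hidden states cannot improve these exponents.

### 3.3. The Time Needed to Merge

Two nearby inputs of one class may border different rival classes. The flow can then be forced to send them along different routes. Exact convergence requires it to merge them again, and by Lemma 2.1 merging takes as long as separating. Condition (2) reserves time for this.

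Call the targets *equiangular* if they have equal norms and equal pairwise inner products. In that case $\tau_S$ depends only on $k=|S|$, and we write $\tau_k$.

**Proposition 3.1.** Let the targets be linearly independent with equal norms.

1. If $\langle a_i,a_j\rangle\le0$ for all $i\ne j$, they are admissible. In particular, one-hot targets are admissible.
2. If they are equiangular and $C\ge3$, they are well-centred, and they are admissible exactly when $\tau_2+\tau_3\le T$.
3. In the setting of part 2, suppose $\tau_2+\tau_3>T$. For every small $\delta>0$ and all large $L$, there is a six-point distribution on the line for which the right side of (3) is zero, but $\mathcal L^*(L)>0$ in every hidden dimension.

Part 3 applies when the angle between the targets is small, since then $\tau_2,\tau_3\to T$.

### 3.4. Exact Results for Two Classes

Label the classes by $\pm$, and put
$$\rho=\tfrac12|a_+-a_-|,\qquad\tau=\Theta(R)-\Theta(\rho),\qquad\omega=g(\rho^2/2)/\rho.$$

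**Theorem 3.3.** Let $a_+,a_-$ be linearly independent with equal norms, in any dimension $d\ge2$.

1. If the supports of the two classes are at distance $2\varepsilon^*\in(0,\infty)$, then
$$L^\circ=\max_{\tau\le t\le T}\ \frac1t\operatorname{arsinh}\frac{\rho-r(t)}{\varepsilon^*},$$
and zero loss is attained for every $L>L^\circ$.
2. Let $x$ have a continuous density $\nu$. Let the label be $+$ on a bounded open set with $C^2$ boundary $\Gamma$, and $-$ elsewhere. If $P=\int_\Gamma\nu\,d\mathcal H^{n-1}>0$, then
$$\mathcal L^*(L)=(1+o(1))\,\frac{4\rho\,\omega^2P}{e}\cdot\frac{e^{-\tau L}}{L^2}\qquad\text{as }L\to\infty.$$

In part 2 the labels are noiseless, yet the zero-loss hypothesis of [3, Theorem 3.1] fails for every finite $L$.

## 4. Examples

We apply the results to three questions:

- RQ1: How late can tuning make a deadline?
- RQ2: Which part of the data determines the loss?
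- RQ3: Can different targets recover the full horizon?

### 4.1. Effect of the Parameters

**Proposition 4.1.** For any targets and any $S$ with $|S|\ge2$,
$$\tau_S\le1-\frac4\pi\arctan\big((\rho_S/R)^{1/\mu}\big).\tag{4}$$
Equality holds when $T_{\max}=1$ and $\alpha_2/\alpha_1=(R\rho_S/2)^{2/\mu}$. Moreover, $\tau_S\le\frac{2}{\pi\mu}\ln(R/\rho_S)$.

One-hot targets have $\rho_S^2=R^2(1-1/|S|)$. For $\mu\ge2$, which covers the values tested in [3], inequality (4) gives
$$\tau_S\le1-\tfrac4\pi\arctan2^{-1/4}<0.11.$$
Let $\varepsilon\to0$ be the smallest gap between two classes. By Lemma 2.1 and Kirszbraun's extension theorem, end-to-end fitting reaches all targets exactly with $L=\ln(1/\varepsilon)+O(1)$. By Theorem 3.1, zero FxTS-Loss eventually needs $L>9\ln(1/\varepsilon)$.

If all $C$ classes also come within $O(\varepsilon)$ of one point, the ratio of the two thresholds tends to $1/\tau_C$ when $d\ge2C$. The last bound in Proposition 4.1 gives $1/\tau_C\ge\pi\mu(C-1)$, which exceeds $600$ for $C=100$ and $\mu=2$.

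### 4.2. Junctions of Decision Boundaries

**Proposition 4.2.** Let $x$ be uniform on $[0,1]^C$ and let $y=\arg\max_jx_j$. For admissible targets and $d\ge2C$,
$$\lim_{L\to\infty}-\frac1L\ln\mathcal L^*(L)=\min_S\,(|S|-1)\,\tau_S,\qquad\text{whereas}\quad\mathcal E^*(L)=O(e^{-L}).$$

The minimum need not occur at a pair. Take $C\ge3$ equiangular targets of fixed norm, and let their cosine decrease to $-1/(C-1)$. Then $\tau_C\to0$, while the other deadlines stay bounded away from zero. Near this limit, the exponent is determined by the line on which all $C$ classes meet.

### 4.3. Clustering the Targets

Append the same large coordinate to every one-hot target. The targets remain well-centred, and $\rho_{[C]}/R$ becomes arbitrarily small. Choose $\alpha_1,\alpha_2$ to give equality in (4) for $S=[C]$. The constant family $\sigma_S=\tau_C$ is a timetable, so Theorem 3.2 holds with all exponents as close to $1$ as desired.

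Inequality (4) shows that such clustering is necessary. For $\mu=2$, a deadline of $0.9$ requires $R/\rho_S>160$.

## 5. Conclusion

For admissible targets and $d\ge2C$, the least FxTS-Loss is governed by the contact masses of the data at the scales $e^{-\tau_SL}$. With one-hot targets these deadlines occupy a small part of the horizon, which neither tuning nor extra hidden states can remedy. Changing the targets can.

Three limitations remain. Our upper bounds allow all fields in $\mathcal F_L$, including fields discontinuous in time, and do not bound network size. We treat the integral loss with fixed class targets, as in the theory of [3], whereas its training algorithm samples time points and recomputes an approximate target for each input. Finally, for three or more classes with non-admissible targets, we have not determined the exact exponent.

## Appendix A. Theoretical Proofs

### A.1. Proofs of Lemmas 2.1 and 2.2 and Theorem 3.1

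*Lemma 2.1.* The distance $z=|h_x-h_{x'}|$ satisfies $|\dot z|\le L\sqrt{|x-x'|^2+z^2}$ almost everywhere. This is part 1. Part 2 follows by substitution and from Cauchy–Schwarz, since $\operatorname{sech}^2+\tanh^2=1$. ∎

*Lemma 2.2.* Write $V=V_y(h_x)$, so that $V(0)\le r(0)^2/2$. Suppose $V(t)>r(t)^2/2$, and let $t_0<t$ be the last earlier time of equality. Since $g$ is increasing, on $(t_0,t)$ we have
$$\tfrac{d}{dt}(V-r^2/2)=\dot V+g(r^2/2)\le\dot V+g(V).$$
Integration proves the claim. ∎

*Theorem 3.1.* Fix $f\in\mathcal F_L$ and consider the closed sets $X_y=\{x:|h_x(t)-a_y|\le\rho_S-b/2\}$. Suppose that a point $x_0$ is within $be^{-Lt}$ of $X_y$ for every $y\in S$. Lemma 2.1 and $\sinh Lt<e^{Lt}/2$ give $|h_{x_0}(t)-a_y|<\rho_S$ for all $y\in S$. This contradicts the definition of $\rho_S$. Hence
$$\sum_{y\in S}\nu_y(\mathbb R^n\setminus X_y)\ge m_S(be^{-Lt}).$$
For $x\notin X_y$, Lemma 2.2 and $b\le\rho_S$ give
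$$\ell_f(x,y)\ge\tfrac12\big[(\rho_S-b/2)^2-(\rho_S-b)^2\big]=\tfrac18b(4\rho_S-3b)\ge\tfrac18\rho_Sb.\qquad∎$$

### A.2. Proofs of Theorem 3.2 and Corollary 3.1

Put $M(w)=\max_j\langle a_j,w\rangle$, and let $K_y$ be the convex set $\{w:\langle a_y,w\rangle=M(w)\}$.

**Lemma A.1.** For well-centred targets and $y\in S$, one has $|c_S-a_y|=\rho_S$ and $c_S\in K_y$.

*Proof.* Orthogonality gives $\langle a_y,c_S\rangle=|c_S|^2$ for $y\in S$. So these targets are equidistant from $c_S$. Write $c_S=\sum_{y\in S}\theta_ya_y$ as a convex combination. For any point $c$,
$$\sum_{y\in S}\theta_y|c-a_y|^2=|c-c_S|^2+R^2-|c_S|^2.$$
Thus $c_S$ is the centre of the smallest enclosing ball.

Now let $j\notin S$ and $S'=S\cup\{j\}$. Write $c_{S'}=(1-\theta)c+\theta a_j$, where $\theta\in[0,1]$ and $c$ is in the convex hull of the targets in $S$. Since $c_S$ lies in the affine hull for $S'$,
$$(1-\theta)|c_S|^2+\theta\langle a_j,c_S\rangle=\langle c_{S'},c_S\rangle=|c_{S'}|^2\le|c_S|^2.$$
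If $\theta>0$, this gives $\langle a_j,c_S\rangle\le|c_S|^2$. If $\theta=0$, then $c_{S'}=c_S$, and so $\langle a_j,c_S\rangle=|c_S|^2$. ∎

Decreasing $\delta$ strengthens Theorem 3.2, so assume $\delta<\min_S\sigma_S$ and $\delta<T-\sigma'$. Put $\varepsilon_S=e^{-(\sigma_S-\delta)L}<1$. In this subsection, implied constants and the meaning of "large $L$" depend only on the targets, $g$, the timetable and $\delta$.

**Lemma A.2.** Let $L$ be large. Let $X_1,\dots,X_C$ be closed sets with $\bigcap_{j\in S}X_j^{\varepsilon_S}=\emptyset$ whenever $|S|\ge2$. Then some $f\in\mathcal F_L$ has $\ell_f(x,y)=0$ for $x\in X_y$, and $\ell_f(x,y)=O(1)$ for all $(x,y)$.

*Proof.* We may take $d=2C$, since the field can ignore further coordinates. Use the isometric coordinates
$$h=w+z-p\,c_{[C]}/|c_{[C]}|.$$
Here $w$ lies in the affine hull of the targets, $z\in\mathbb R^C$ is orthogonal to their span, and $p\in\mathbb R$. With $v=w+z$, we have
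$$2V_y=|v-a_y|^2+p^2.$$
Initially $w=c_{[C]}$, $z=0$ and $p=|c_{[C]}|$. The variable $z$ will amplify distances to the classes, $w$ will follow the labels not yet excluded, and $p$ will keep $V_y$ exactly on schedule.

Set
$$\lambda=(1-\delta/4)L,\quad t_1=\sigma',\quad t_2=T-\delta/4,\quad p_0=\tfrac12\min_{0\le t\le t_2}\big(r(t)-r(t+\delta/4)\big)>0.$$
Note that $\lambda s\ge(s-\delta/4)L$ for $s\in[0,1]$. Choose $\kappa>0$ with
$$\kappa+3\kappa/p_0\le\delta/4,\qquad4\kappa<\min_{i\ne j}|a_i-a_j|.$$
In particular, $\kappa\le\min\{1,p_0\}$. Put $\eta=\kappa/(2\sqrt C)$, and choose $\beta>0$ with $2Re^{-\beta\delta/4}\le\kappa/2$.

*Step 1: features.* Let $\varepsilon'=e^{-(\sigma'-\delta)L}$ and $\varepsilon''=e^{-(\sigma''-\delta)L}$. Every $\varepsilon_S$ either equals $\varepsilon'$ or is at least $\varepsilon''$. On $[0,1]$ define
$$\Psi(s)=\min\{s,\ \varepsilon'e^{Ls/\varepsilon''-1}\}.$$
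For large $L$, this nondecreasing function has three properties.

- We have $\Psi(s)\ge\varepsilon'/e$ for $s\ge\varepsilon'$. Also $\Psi(s)=s$ for $s\ge\varepsilon''$, because $\varepsilon'e^{L-1}\ge1$.
- $\Psi$ is $L$-Lipschitz. Where the second branch is strictly smaller, $\Psi<s<\varepsilon''$ and the slope is $L\Psi/\varepsilon''$.
- $\ln\Psi$ is $(L/\varepsilon'')$-Lipschitz on $[\varepsilon',1]$. There the first branch can be active only if $Ls/\varepsilon''\ge1$.

Define $u_j(x)=\Psi(\min\{1,\operatorname{dist}(x,X_j)\})/(2L)$. These functions are $1$-Lipschitz, take values in $[0,1/2]$, and satisfy
$$\max_{j\in S}u_j(x)\ge\varepsilon_S/(2eL)\qquad\text{for all }x\text{ and }|S|\ge2.$$
On $X_y$ we have $u_y=0$. For $j\ne y$, points of $X_y$ are farther than $\varepsilon'$ from $X_j$, so $\ln u_j$ is $(L/\varepsilon'')$-Lipschitz on $X_y$.

*Step 2: amplification on $[0,t_1]$.* Write $z=\eta\zeta$ and set
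$$\dot\zeta_j=\lambda\min\{\zeta_j+u_j(x),\ 1-\zeta_j\}.$$
Then $\zeta_j$ is nondecreasing and stays in $[0,1]$. It equals $u_j(e^{\lambda t}-1)$ until it reaches $1/4$. Since $e^{\lambda(\sigma_S-\delta/2)}\ge e^{\delta L/4}/\varepsilon_S$, for large $L$ we obtain
$$\max_{j\in S}\zeta_j(t)\ge\tfrac14\qquad\text{for }\sigma_S-\delta/2\le t\le t_1.\tag{A.1}$$

If $u_j$ is replaced by $ku_j$ with $k\ge1$, then $k\zeta_j$ is a supersolution. The new solution $\zeta_j'$ therefore satisfies $\zeta_j\le\zeta_j'\le k\zeta_j$, which gives $0\le\zeta_j'-\zeta_j\le1-1/k\le\ln k$. By Step 1, each $\zeta_j(t)$ is thus $(L/\varepsilon'')$-Lipschitz in $x$ on every $X_y$.

*Step 3: selection on $[0,t_1]$.* Define
$$A(\zeta,\theta)=\{j:\zeta_j\le\min_i\zeta_i+\theta\},\qquad W(\zeta)=4\int_0^{1/4}c_{A(\zeta,\theta)}\,d\theta,$$
and set $\dot w=\beta(W(\zeta)-w)$. The map $W$ takes values in the convex hull of the targets. It is $O(1)$-Lipschitz, because $A(\zeta,\theta)$ and $A(\zeta',\theta)$ differ only for $\theta$ in a set of measure at most $2C\|\zeta-\zeta'\|_\infty$. Extending $\zeta$ by zero to negative times, we have
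$$w(t)=\int_0^\infty\beta e^{-\beta s}\,W(\zeta(t-s))\,ds.\tag{A.2}$$

Let $x\in X_y$ and $\theta<1/4$. Since $\zeta_y=0$, the set $A=A(\zeta(t),\theta)$ contains $y$. By (A.1), either $A=\{y\}$ or $t<\sigma_A-\delta/2\le\tau_A-\delta/2$. Lemma A.1 now gives
$$W(\zeta(t))\in K_y,\qquad|W(\zeta(t))-a_y|\le r(t+\delta/2).$$
Moreover, $W(\zeta(t))=a_y$ for $t\ge t_1-\delta/2$. Splitting (A.2) at $s=\delta/4$ and using $|z|\le\kappa/2$, we conclude that
$$w(t)\in K_y,\qquad|v(t)-a_y|\le r(t+\delta/4)+\kappa,\qquad|v(t_1)-a_y|\le\kappa.\tag{A.3}$$

*Step 4: merging on $[t_1,t_2]$.* By Step 2 and (A.2), the map $x\mapsto v(t_1)-a_y$ is $O(L/\varepsilon'')$-Lipschitz on $X_y$. Extend it coordinatewise to $\mathbb R^n$ and project on the ball of radius $\kappa$. This gives an $O(L/\varepsilon'')$-Lipschitz extension $\xi_y$ with $|\xi_y|\le\kappa$. If $X_y$ is empty, take $\xi_y=0$.

The balls of radius $2\kappa$ around the targets are disjoint. On the ball around $a_j$, put
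$$\Xi(v)=\min\{|v-a_j|,\ 2\kappa-|v-a_j|\}\,\frac{v-a_j}{|v-a_j|},$$
and put $\Xi=0$ at the centres and outside the balls. Then $\Xi$ is $1$-Lipschitz and $|\Xi|\le\kappa$. Let $\chi_j(v)=\min\{1,(2-|v-a_j|/\kappa)_+\}$ and $\Delta=t_2-t_1$. Set
$$\dot v=-\lambda\,\Xi(v)-\iota\sum_j\chi_j(v)\,\xi_j(x),\qquad\iota=\frac{\lambda}{e^{\lambda\Delta}-1}.$$

Condition (2) gives $\Delta\ge\sigma''-\delta/4$, and the choice of $\delta$ gives $\Delta>3\delta/4$. Hence $\lambda\Delta\ge L\max\{\sigma''-\delta/2,\ \delta/2\}$. It follows that $\iota\to0$ and $\iota L/\varepsilon''=O(L^2e^{-\delta L/2})\to0$. So the second term of the field has size and Lipschitz constant $o(1)$.

For $x\in X_y$, the solution is
$$v(t)=a_y+\xi_y(x)\,\frac{e^{\lambda(t_2-t)}-1}{e^{\lambda\Delta}-1}.$$
It stays within $\kappa$ of $a_y$ and reaches $a_y$ at time $t_2$.

*Step 5: keeping the schedule.* With $\dot z$ and $\dot v$ standing for the fields already defined, put
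$$N=\begin{cases}\beta\big(\langle w,W-w\rangle-M(W)+M(w)\big)+\langle z,\dot z\rangle,&t<t_1,\\ \langle\Xi(v),\dot v\rangle,&t_1\le t<t_2.\end{cases}$$
This expression does not involve the label. By Steps 3 and 4, it equals $\langle v-a_y,\dot v\rangle$ along the trajectory of any $x\in X_y$. Set
$$\dot p=\frac{r\dot r-N}{\max\{p,p_0\}}\quad\text{on }[0,t_2),\qquad\dot v=0,\quad\dot p=\dot r\quad\text{on }[t_2,1].$$

For $x\in X_y$, inequality (A.3) and Step 4 give $r-|v-a_y|\ge2p_0-\kappa\ge p_0$ on $[0,t_2]$. Hence $\sqrt{r^2-|v-a_y|^2}$ is at least $p_0$ and solves the equation for $p$, with the correct initial value. After $t_2$ we have $v=a_y$ and $p=r$. Thus $V_y=r^2/2$ throughout, and $\ell_f(x,y)=0$.

*Step 6: the Lipschitz constant.* On $[0,t_1)$, evaluate the field after projecting $(w,z)$ on $\operatorname{conv}\{a_j\}\times[0,\eta]^C$. This projection is $1$-Lipschitz and changes none of the trajectories. On both $[0,t_1)$ and $[t_1,t_2)$, the formulas above then give
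$$\operatorname{Lip}(\dot v)\le\lambda(1+\kappa)+O(1),\qquad|N|\le\lambda\kappa^2+O(1),\qquad\operatorname{Lip}(N)\le2\lambda\kappa+O(1).$$
Since $r\dot r=-g(r^2/2)$ is bounded,
$$\operatorname{Lip}(\dot p)\le2\lambda\kappa/p_0+\lambda\kappa^2/p_0^2+O(1)\le3\lambda\kappa/p_0+O(1).$$
The whole field therefore has Lipschitz constant at most
$$\lambda(1+\delta/4)+O(1)=(1-\delta^2/16)L+O(1),$$
which is at most $L$ for large $L$. On $[t_2,1]$ the field depends only on $t$ and is integrable. So $f\in\mathcal F_L$.

*Step 7: the remaining inputs.* We show that every trajectory has length $O(1)$. On $[0,t_1]$, the velocity $\dot w$ is bounded and each $z_j$ is monotone and bounded. On $[t_1,t_2]$, either $v$ is constant or it stays in one of the balls, where
$$\tfrac d{dt}|v-a_j|\le-\lambda|\Xi(v)|+\iota\kappa.$$
This gives $\int\lambda|\Xi(v)|\,dt=O(1)$. So $\int|\dot v|\,dt=O(1)$. Since $|N|\le\kappa|\dot v|+O(1)$, also $\int|\dot p|\,dt=O(1)$. The states are therefore uniformly bounded, and
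$$\ell_f(x,y)\le\int_0^1\big(|h_x-a_y|\,|\dot h_x|+g(V_y(h_x))\big)\,dt=O(1).\qquad∎$$

*Proof of Theorem 3.2.* For each $S$, choose sets $(X_y^S)_{y\in S}$ that come arbitrarily close to attaining $m_S(\varepsilon_S)$. Apply Lemma A.2 to $X_y=\bigcap_{S\ni y}X_y^S$. The expected loss is at most a constant times $\sum_S\sum_{y\in S}\nu_y(\mathbb R^n\setminus X_y^S)$. ∎

*Proof of Corollary 3.1.* The upper bound in (3) is Theorem 3.2. For the lower bound, use Theorem 3.1 with $t=\min\{\tau_S+\delta/2,1\}$. For large $L$ we have $be^{-Lt}\ge e^{-(\tau_S+\delta)L}$, and we average over $S$.

For part 2, taking each $X_y$ to be the support of $\nu_y$ shows that $m_S(\varepsilon)=0$ for $\varepsilon<\varepsilon_S^*$. If $\varepsilon>\varepsilon_S^*$, some ball of radius $\varepsilon$ has positive mass in every class of $S$. One of the sets $X_y$ must miss this ball, so $m_S(\varepsilon)>0$. Now apply (3) and let $\delta\to0$. ∎

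### A.3. Proof of Proposition 3.1

*Part 1.* Write $c_S=\sum_{y\in S}\theta_ya_y=U-U'$, where $U'=\sum_{\theta_y<0}|\theta_y|a_y$. The sign assumption gives $\langle U',U\rangle\le0$. Hence
$$|c_S|^2\sum_{\theta_y<0}|\theta_y|=\langle U',c_S\rangle\le0.$$
Linear independence gives $c_S\ne0$, so no $\theta_y$ is negative and the targets are well-centred. For $|S|\ge2$ we have $R/\sqrt2\le\rho_S<R$. Since $g$ is increasing,
$$0<\tau_S\le\int_{R^2/4}^{R^2/2}\frac{dV}{g(V)}\le\frac T2.$$
This implies (2).

*Part 2.* Here $c_S$ is the centroid. If the common cosine is $\gamma$, then $\rho_S^2=R^2(1-\gamma)(1-1/|S|)$. Thus $\tau_2>\tau_3>\dots>\tau_C>0$.

*Part 3.* Take $\delta$ so small that $t=\tau_2-2\delta$ satisfies $t>\tau_3$ and $T-t<\tau_3-\delta$. Put $\varepsilon_k=e^{-(\tau_k-\delta)L}$. For $i=1,2,3$, place label $i$ at $6i\varepsilon_3$ and the cyclically next label of $\{1,2,3\}$ at $6i\varepsilon_3+3\varepsilon_2$. Give the six points equal mass.

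Differently labelled points are at least $3\varepsilon_2$ apart. Any three points with distinct labels have diameter at least $3\varepsilon_3$. The other classes are empty. So the right side of (3) vanishes.

Suppose $\mathcal L^*(L)=0$, and take a minimizing sequence with $L$ fixed. By Lemma 2.2, the six states at time $T$ converge to their targets. Along a subsequence, the states at time $t$ converge to points within $r(t)$ of their targets. Lemma 2.1 bounds the distances between these limit points in two ways.

- Going forward from time $0$, the two members of each pair are within $3\varepsilon_2e^{Lt}=3e^{-\delta L}$.
- Going backward from time $T$, the two points with each label are within $15\varepsilon_3e^{L(T-t)}$.

Both bounds tend to zero as $L\to\infty$, and these links connect all six points. Hence a ball of radius $r(t)+o(1)$ contains $a_1,a_2,a_3$. For large $L$ this contradicts $t>\tau_3$. ∎

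### A.4. Proof of Theorem 3.3

Lemmas 2.1 and 2.2 and the triangle inequality give, for all $x,x'$ and $t\in[0,1]$,
$$\ell_f(x,+)+\ell_f(x',-)\ge\big(\rho-\tfrac12|x-x'|\sinh Lt\big)_+^2-r(t)^2.\tag{A.4}$$
For the constructions, use orthonormal coordinates $(q,p)$ in the plane spanned by the targets, with $a_\pm=(\pm\rho,0)$ and $h(0)=(0,\sqrt{R^2-\rho^2})$. Linear independence gives $\rho<R$, and hence $\tau>0$.

*Part 1.* If $L$ is below the stated maximum, then $\varepsilon^*\sinh Lt<\rho-r(t)$ for some $t$. The right side of (A.4) is then bounded below by a positive constant on a product of two balls, of positive mass in the respective classes. This constant does not depend on $f$, so $\mathcal L^*(L)>0$.

If $L$ is above the maximum, put $\bar q(t)=\min\{\rho,\varepsilon^*\sinh Lt\}$. Then $\rho-\bar q<r$ on $[0,T)$, and $\bar q$ reaches $\rho$ at a time $t'<T$. So $\bar p=\sqrt{r^2-(\rho-\bar q)^2}$ is absolutely continuous. Until $t'$, drive $q$ by the field of Lemma 2.1 with
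$$u(x)=\max\{\varepsilon^*-\operatorname{dist}(x,\operatorname{supp}\nu_+),\,-\varepsilon^*\}.$$
Afterwards set $\dot q=0$. Set $\dot p=\dot{\bar p}(t)$ throughout. This field lies in $\mathcal F_L$. The two classes follow $(\pm\bar q,\bar p)$, exactly on schedule.

*Part 2, lower bound.* Put $\hat s=2\omega e^{-\tau L}/(eL)$. For $x_0\in\Gamma$ with inner normal $\mathbf n$ and $\theta\in(0,1)$, apply (A.4) to the points $x_0\pm\theta\hat s\,\mathbf n$ at time $t=\tau+(1+\ln(1/\theta))/L$. Since $\dot r(\tau)=-\omega$, for fixed $\theta$ we have
$$\theta\hat s\sinh Lt=\frac{\omega+o(1)}L,\qquad r(t)=\rho-\frac{\omega(1+\ln(1/\theta))+o(1)}L.$$
The pair therefore has loss at least $(2\rho\omega/L)(\ln(1/\theta)+o(1))$, independently of $f$. In normal coordinates, the density times the Jacobian tends to $\nu(x_0)$. Since $\int_0^1\ln(1/\theta)\,d\theta=1$, Fatou's lemma gives
$$\mathcal L^*(L)\ge(1-o(1))\,2\rho\omega P\hat s/L,$$
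which is the stated value.

*Part 2, construction.* Let
$$s_L=\max_{\tau\le t\le T}\frac{\rho-r(t)}{\sinh Lt},$$
attained at $t_L$. With $t=\tau+z/L$, this quotient divided by $\hat s$ converges locally uniformly to $ze^{1-z}$, and it is uniformly $O(ze^{-z})$. Hence
$$s_L\sim\hat s,\qquad L(t_L-\tau)\to1,\qquad q_L:=s_L\sinh Lt_L\sim\omega/L.$$

Put $\bar q=\min\{\rho,s_L\sinh Lt\}$. Let $t''<t'$ be the times at which $\bar q$ reaches $\rho-1/L$ and $\rho$. Both tend to $\tau$. Let $u(x)$ be the signed distance to $\Gamma$, positive inside and clipped to $[-s_L,s_L]$. Drive $q$ by the field of Lemma 2.1 until $t'$, and afterwards by
$$\dot q=L\operatorname{median}\{-\rho-q,\ q,\ \rho-q\}.$$
Let $\tilde r$ be the time translate of $r$ with $\tilde r(t'')=1/L$. Set $\dot p=\dot{\bar p}(t)$, where $\bar p\ge0$ is given by
$$\bar p^2=\begin{cases}r^2-(\rho-\bar q)^2,&t\le t_L,\\0,&t_L\le t\le t'',\\ \tilde r^2-(\rho-\bar q)^2,&t\ge t''.\end{cases}$$

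The first expression is nonnegative by the definition of $s_L$, and it vanishes at $t_L$. For the last, write $\Sigma(s)=g(s^2/2)/s$ for the speed of the schedule at radius $s$. Since $\mu>1$, we have $\Sigma=o(L)$ uniformly on $[1/(2L),\rho]$. On $[t'',t']$, which has length $O(L^{-2})$, the speed of $\bar q$ is at least $L\rho/2$. So on this interval $\tilde r$ stays above $1/(2L)$ and decreases more slowly than $\rho-\bar q$.

Thus $\bar p$ is well defined and continuous. It is absolutely continuous, because its square is analytic on each of the three closed pieces of $[0,t']$, and $\bar p=\tilde r$ afterwards. The field therefore lies in $\mathcal F_L$.

*Part 2, loss of the construction.* By symmetry, consider an input with label $+$ and $u(x)=\theta s_L$, where $\theta\in(0,1]$. Write $V_\theta$ for its Lyapunov value.

For $\theta=1$ the loss is zero. On $[0,t_L]$ and $[t'',1]$, the state follows the schedules $r$ and $\tilde r$. In between, we need $\dot{\bar q}\ge\Sigma(\rho-\bar q)$. Equality holds at $t_L$, because the maximum defining $s_L$ is interior. As a function of $\bar q\ge q_L$, the speed $\dot{\bar q}=L\sqrt{s_L^2+\bar q^2}$ has slope at least $L/2$, while $\Sigma$ is Lipschitz on $[\rho/2,\rho]$. This proves the inequality up to $\bar q=\rho/2$. Beyond that point, $\dot{\bar q}\ge L\rho/2$ and $\Sigma=o(L)$.

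Now let $\theta<1$. On $[0,t_L]$,
$$V_\theta-V_1=(1-\theta)\rho\bar q-\tfrac12(1-\theta^2)\bar q^2,$$
and both values lie in a fixed compact subset of $(0,\infty)$. Hence $\dot V_\theta+g(V_\theta)\le(1-\theta)\rho\dot{\bar q}+O(\bar q)$. Since $\int_0^{t_L}\bar q\,dt\le q_L/L$, this interval contributes at most
$$\frac{\rho\omega}L\,(1-\theta+o(1)).\tag{A.5}$$

After $t_L$, replacing $\bar p$ by zero changes the loss by $O(L^{-2})$. Indeed, $\bar p^2$ then has size and total variation $O(L^{-2})$. It is nonzero for a time $O(L^{-2/\mu})$, and $g$ is Hölder with exponent $1-1/\mu$ on bounded sets.

With $\bar p=0$, use $\dot q\ge L\min\{q,\rho-q\}$ and change variables from $t$ to $q$. The remaining loss is at most
$$\int_{\theta q_L}^\rho\Big(\frac{g((\rho-q)^2/2)}{L\min\{q,\rho-q\}}-(\rho-q)\Big)_+dq.$$
For $q\ge\rho/2$, the integrand is $O((\rho-q)^{1-2/\mu}/L)$ and vanishes unless $\rho-q=O(L^{-\mu/2})$. This range contributes $O(L^{-\mu})=o(1/L)$. For $q\le\rho/2$, the numerator is at most $\rho\omega$, and the integrand vanishes unless $q\le2\omega/L$. This range contributes at most
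$$\int_{\theta q_L}^\infty\rho\Big(\frac\omega{Lq}-1\Big)_+dq+O(L^{-2})=\frac{\rho\omega}L\big(\ln(1/\theta)-1+\theta+o(1)\big).\tag{A.6}$$

All error terms are uniform in $\theta$. Adding (A.5) and (A.6) gives $\ell_f\le(\rho\omega/L)(\ln(1/\theta)+o(1))$. Integration in normal coordinates on both sides of $\Gamma$ yields $(1+o(1))\,2\rho\omega Ps_L/L$, which matches the lower bound. ∎

### A.5. Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* Put $k=(\rho_S/R)^{2/\mu}\le1$ and $z=\sqrt{\alpha_1/\alpha_2}\,(R^2/2)^{1/\mu}$. By (1),
$$\tau_S=\tfrac2\pi T_{\max}\,(\arctan z-\arctan kz).$$
The bracket is largest at $z=k^{-1/2}$, where it equals $\pi/2-2\arctan\sqrt k$. This proves (4) and its equality case. The last bound follows by integrating $1/g$, since $g(V)\ge2\sqrt{\alpha_1\alpha_2}\,V\ge\pi\mu V$. ∎

*Proposition 4.2.* By (3), the limit follows once we show $m_S(\varepsilon)\asymp\varepsilon^{|S|-1}$ as $\varepsilon\to0$. Call $\max_{j\in S}x_j-\min_{j\in S}x_j$ the *spread* of $x$.

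For the upper bound, let $X_y$ consist of the points of the cube with $x_y=\max_jx_j$ and spread at least $5\varepsilon$. A point within $\varepsilon$ of every $X_y$, $y\in S$, would have spread at most $2\varepsilon$. Points within $\varepsilon$ of it would then have spread at most $4\varepsilon$, which is a contradiction. The discarded mass is $O(\varepsilon^{|S|-1})$.

For the lower bound, let $Z$ be the set of points with label in $S$ and spread at most $\varepsilon/\sqrt C$. Its volume is at least a constant times $\varepsilon^{|S|-1}$. For almost every $x\in Z$, the cyclic shifts of its $S$-coordinates carry all the labels in $S$. They lie within $\varepsilon$ of their average, so one of them must be discarded. The shifts preserve volume, and therefore $m_S(\varepsilon)\ge\operatorname{vol}(Z)/|S|$.

Finally, take the map $W$ from Step 3 of Lemma A.2 and put $H(x)=W\big((k(\max_ix_i-x_j))_j\big)$. This map is bounded and $O(k)$-Lipschitz. It equals $a_y$ unless the two largest coordinates of $x$ differ by less than $1/(4k)$, an event of probability $O(1/k)$. Choose $k$ to be a small constant times $\sinh L$. By Lemma 2.1, $H$ is then a terminal map, so $\mathcal E^*(L)=O(e^{-L})$. ∎
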